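# Protecting correlated query streams for life: the optimal number of dummies under a known prior

Claude

*Autonomous unpublished manuscript*

**Abstract** Differentially private *k*-anonymity (DP*k*A) hides a single query among dummies by controlling the posterior of the service provider. Real users issue long streams of correlated queries, and later reports may expose earlier queries. This paper determines how many interests a client must report per round to keep the posterior probability of every value of every query at most $\beta$, for every transcript and forever. The client knows the law of the stream. This law is arbitrary, except that no query can be guessed with probability above $p$ either a priori or $\tau$ rounds in advance. In the worst case over such streams, the optimal number is $(1+o(1))\ln\tau/D(\beta\|p)$ for fixed $p<\beta<1$ as $\tau\to\infty$, where $D$ is binary relative entropy. It is $\Theta(\beta^{-1}(1+\ln\tau/\ln(\beta/p)))$ uniformly for $2p\le\beta\le1/4$. The mechanisms are online, and the lower bounds hold even for clients that know their future queries. For Markov streams of length $T$ on $n$ interests, $O(\delta^{-1}\log^2T\log^2n)$ interests per round keep every such posterior within $\delta$ of its prior. Some stationary reversible chains nevertheless require $\Omega(\ln\tau/\ln\ln\tau)$ interests for fixed $p$ and $\beta$.

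**Keywords** *k*-Anonymity · Query privacy · Continuous queries · Location-based service · Dependent rounding

## 1 Introduction

A user of a location-based service (LBS) can protect her query interest without a trusted server by submitting it together with dummies. Wang et al. [19] gave this practice a precise guarantee, DP*k*A, which asks that the $k$ reported interests have nearly equal posterior probabilities. They proved that exact equality is achievable if and only if no interest has prior probability above $1/k$, and they computed the best privacy budget otherwise.

Their results concern one query. A provider, however, keeps all reports, and queries depend on one another [8, 9]. A dummy that is convincing today may be ruled out tomorrow, and the client must choose it before she knows tomorrow's query. Even perfectly simulated dummy users may eventually all ask the same thing. It is thus unclear whether any fixed number of dummies can protect an unending stream.

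This paper shows that a fixed number suffices and finds the optimal number. We require the provider's posterior for each value of each query, whether past, present or future, to stay at most $\beta$ with no probability of failure. This is the one-sided form of DP*k*A; Section 3 shows that the two-sided form is unattainable for streams in general. We assume that the law of the stream is known, and that no query can be predicted with probability above $p$ a priori or $\tau$ rounds ahead.

The contributions are as follows.

- For fixed $p<\beta<1$, the worst-case optimal number of interests per round is asymptotic to $\ln\tau/D(\beta\|p)$. It depends neither on the length of the stream nor on the number of interests (Theorem 1(i)).
- We determine that number up to absolute constants for all $\tau$ and all $2p\le\beta\le1/4$ (Theorem 1(ii)). At the threshold $p=1/k$ of [19], with $k$ at least a constant times $\ln\tau$, the best bound $\beta=e^\epsilon/k$ has $\epsilon=\ln\ln\tau-\ln\ln\ln\tau+O(1)$ (Corollary 1).
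- For Markov streams of finite length, $k$ interests per round keep these posteriors within $O(\log^2T\log^2n/k)$ of their priors. General streams of size polynomial in $k$ can force a gap of $k^{-1/2}$ (Theorem 2).
- For fixed $p,\beta$ and large $k$, one attack defeats every mechanism reporting $k$ interests on a certain stationary reversible chain with $O(k)$ states and $\ln\tau=O(k\ln k)$ (Theorem 3).

The cost measured is the number of reported interests. We make no claim about running time.

Section 2 gives preliminaries and Section 3 defines the privacy notion. Section 4 treats general streams and Section 5 treats Markov streams. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminary

### 2.1 DP*k*A for a single query

Let $X$ be a random interest from a finite set $I$, and let the client report a $k$-set $S\ni X$. The mechanism satisfies $\epsilon$-DP*k*A [19] if $\Pr(X=z\mid S)\le e^\epsilon\Pr(X=z'\mid S)$ for all $z,z'\in S$. Every posterior is then at most $e^\epsilon/k$. For $\epsilon=0$, this upper bound is equivalent to the definition.

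### 2.2 Adversary model

A *stream* is a random sequence $X_1,X_2,\ldots$ in a finite set $I$. In round $t$ the client reports a set $S_t\ni X_t$. The mechanism has *width* $k$ if always $|S_t|\le k$. It is *online* if $S_t$ is computed from $X_1,\ldots,X_t$ and private coins. An *offline* mechanism may read the whole stream first.

As in [19], both parties know the prior, which is now the law of the stream. The provider also knows the mechanism and all reports, and has no other information.

### 2.3 Two standard tools

The *Beck–Fiala theorem* [5] states that if each column of a real matrix $V$ has $\ell_1$-norm at most $\Delta$, then $\|Vu\|_\infty\le2\Delta$ for some sign vector $u$.

The *local lemma* [1] concerns finitely many bad events determined by independent variables. Suppose numbers $x(B)\in(0,1)$ satisfy $\Pr(B)\le x(B)\prod_{B'}(1-x(B'))$ for each bad event $B$, where $B'$ ranges over the other bad events sharing a variable with $B$. Then some outcome avoids all bad events.

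### 2.4 Notation and description

**Table 1** Main notation

| Notation | Description |
|---|---|
| $[N]$ | the set $\{1,\ldots,N\}$ |
| $p,\tau$ | the prediction bound and prediction horizon |
| $\beta$ | the required bound on posteriors |
| $D(\beta\Vert p)$ | $\beta\ln\frac\beta p+(1-\beta)\ln\frac{1-\beta}{1-p}$ |
| $L$ | $\ln(2\tau)$ |
| block $b$ | the rounds $(b-1)\tau+1,\ldots,b\tau$ |
| query event | an event $\{X_s=z\}$, said to belong to round $s$ |

## 3 Differentially private *k*-anonymity for query streams

The ratio condition of DP*k*A cannot be imposed on every round of a general stream. Let $X_1$ be uniform on $[N]$, and devote one later round to each pair of values. In that round the user queries $0$ if $X_1$ lies in the pair, and repeats $X_1$ otherwise. All priors are at most $2/N$. Yet if $|S_1|=k\ge2$, then in the round of a pair inside $S_1$ at most $k-1$ interests have positive posterior. No $k$-set satisfies the ratio condition in that round for any finite $\epsilon$.

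We therefore keep the half of DP*k*A that limits the provider's confidence.

**Definition 1** (Lifelong anonymity) A mechanism is *$\beta$-anonymous* if
$$\Pr(X_s=z\mid S_1,\ldots,S_t)\le\beta$$
for all $s,t\ge1$, all $z\in I$, and all transcripts of positive probability.

**Definition 2** (Unpredictable stream) A stream is *$(p,\tau)$-unpredictable* if $\Pr(X_s=z\mid X_1,\ldots,X_t)\le p$ for all $z$ whenever $t=0$ or $s\ge t+\tau$.

Queries fewer than $\tau$ rounds apart may determine each other. Any session of $T$ queries with priors at most $p$ is covered with $\tau=T$, by repeating it independently. A stationary Markov chain with largest stationary probability $\pi_{\max}$ is covered with $p=2\pi_{\max}$ and $\tau=t_{\rm mix}\lceil\log_2(1/\pi_{\max})\rceil$.

## 4 Mechanisms for general streams

### 4.1 Problem definition

**Definition 3** (Optimal width) $K(p,\beta,\tau)$ is the least $k$ such that every $(p,\tau)$-unpredictable stream, over any finite set of interests, has an online $\beta$-anonymous mechanism of width $k$.

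### 4.2 A naïve solution

The client could simulate $k-1$ independent copies of the stream and report their queries with her own. This fails even for independent uniform queries: almost surely all $k$ streams coincide in some round. Our mechanism also maintains simulated users. However, it lets some of them follow several weighted histories, and it uses this freedom to exclude such coincidences.

### 4.3 Necessary conditions

Both constructions below draw a uniform seed $X_1$ and make the other queries of the first block functions of the seed. Spare rounds repeat the seed, and later blocks are independent copies of the first. Such a stream is $(p,\tau)$-unpredictable whenever its priors are at most $p$. Under any mechanism of width $k$, even an offline one, the posterior of the seed is supported on at most $k$ values.

**Lemma 1** *Let $0<p<1$, $1\le j\le k$ and $N=\lceil2k^2/(p(1-p))\rceil$. Suppose $\tau\ge5k^3e^{kD(j/k\|p)}\ln N$. There is a $(p,\tau)$-unpredictable stream on $N+1$ interests such that, for every mechanism of width $k$ and every transcript $S_1,\ldots,S_\tau$, some query event in the first block has posterior at least $j/k$.*

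*Proof* The seed lies in $[N]$. For $2\le t\le\tau$ we choose $A_t\subset[N]$ of size $\lfloor pN\rfloor$, and let $X_t=0$ if $X_1\in A_t$ and $X_t=X_1$ otherwise.

Say that $A$ *captures* an ordered $k$-tuple of distinct seeds if, for each $i$, it contains at least $ij/k$ of the first $i$ entries. Suppose a probability vector is supported on the tuple and is nonincreasing along it. Summation by parts shows that it gives $A$ mass at least $j/k$. It therefore suffices to capture every tuple.

Every binary word of length $k$ with $j$ ones has a cyclic shift with this prefix property: start just after a minimum of the centered partial sums. Hence at least $\binom kj/k$ such words have the property. A uniformly random $A$ of size $\lfloor pN\rfloor$ produces any given one of them with probability at least
$$(p-k/N)^j(1-p-k/N)^{k-j}\ge\tfrac12p^j(1-p)^{k-j}.$$
Since $\binom kjp^j(1-p)^{k-j}\ge e^{-kD(j/k\|p)}/(k+1)$, a tuple is captured with probability at least $\rho=e^{-kD(j/k\|p)}/(4k^2)$. For independent $A_t$, the expected number of uncaptured tuples is at most $N^k(1-\rho)^{\tau-1}<1$. □

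**Lemma 2** *Let $0<2p\le\beta\le1/4$, $R=\beta/p$ and $G=\lfloor1/(4\beta)\rfloor$. If $\tau\ge(25R)^{\lceil k/G\rceil}$, some $(p,\tau)$-unpredictable stream has no $\beta$-anonymous mechanism of width $k$.*

*Proof* Put $b=\lceil k/G\rceil$ and $N=\lceil b/(Gp)\rceil$. Since $G\ge1/(8\beta)$, we have $b\le N\le9Rb$. The seed is $(g,u)\in[G]\times[N]$. Each $b$-subset $A\subset[N]$ gets a round in which the query is $g$ if $u\in A$, and $(g,u)$ otherwise. All priors are at most $p$, and the number of rounds needed is at most $1+(9eR)^b\le\tau$.

Fix a transcript of the first block. Let the seeds with first coordinate $g$ have posterior mass $\mu_g$, carried by $k_g$ seeds. The $b$ heaviest of them have mass at least $\mu_g/(1+k_g/b)$. For some $g$ this is at least
$$\frac{\sum_g\mu_g}{\sum_g(1+k_g/b)}\ge\frac1{2G}>\beta.$$
In some round all these seeds give the query $g$. □

### 4.4 Achieving the optimal leading constant

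A *state* at time $t$ is a tuple $w=(w_1,\ldots,w_m)$ of probability distributions on the possible histories $h\in I^t$. We call $i$ a *family*, and call $(i,h)$ an *atom* if $w_i(h)>0$. The *excess* of $w$ is its number of atoms minus $m$. A *decomposition* writes a state as a finite convex combination of states with positive coefficients. Its parts use only atoms of the original state.

For a query event $E$, put
$$a_E(h)=\Pr(E\mid X_1\cdots X_t=h),\qquad y_i(E)=\sum_hw_i(h)a_E(h).$$

**Algorithm 1** *Online splitting*

1. Draw a secret uniform $J\in[m]$. Give every family the empty history.
2. In round $t$, extend the state by setting $\tilde w_i(hx)=w_i(h)\Pr(X_t=x\mid h)$.
3. Choose a decomposition $\tilde w=\sum_\alpha c_\alpha w^\alpha$, using only the previous states and the law of the stream.
4. With $h^*=X_1\cdots X_t$, move to state $w^\alpha$ with probability $c_\alpha w^\alpha_J(h^*)/\tilde w_J(h^*)$.
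5. Report the last symbols of all atoms, and continue with line 2 in the next round.

**Lemma 3** *Algorithm 1 is online and always reports the true query. Given all states so far, a query event $E$ has posterior $\frac1m\sum_iy_i(E)$.*

*Proof* Line 4 selects only states in which $(J,h^*)$ is an atom. We claim that, given the states, $(J,X_1\cdots X_t)$ equals $(i,h)$ with probability $w_i(h)/m$.

The likelihood of the states depends only on $J$ and the history, so the future given these has its prior conditional law. By induction, the posterior before line 4 is thus $\tilde w/m$. Multiplying by the probability in line 4 gives $c_\alpha w^\alpha/m$, and Bayes' rule proves the claim. The formula for $E$ follows. □

Posteriors given only the reports are averages of these posteriors, so it suffices to bound $\sum_iy_i(E)$. We use two facts. Line 2 changes no $y_i(E)$. If family $i$ has one atom at time $t$, then $y_i(E)$ never changes again for events of rounds up to $t$.

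Fix $\theta>0$ and $0<\gamma<1$. For a query event $E$ and a finite set $\mathcal G$ of such events, define
$$\psi_E(w)=\sum_{i=1}^m\ln(1+\theta y_i(E)),\qquad\Phi_{\mathcal G}(w)=\sum_{E\in\mathcal G}\bigl(e^{\gamma\psi_E(w)}-1\bigr).$$
Concavity of the logarithm gives
$$\sum_iy_i(E)\le\psi_E(w)/\ln(1+\theta).\tag{1}$$

The next lemma removes almost all excess atoms without increasing these potentials in any outcome.

**Lemma 4** *Given $\mathcal G_1,\ldots,\mathcal G_d$, every state $w$ decomposes into states $v$ of excess at most $d/(1-\gamma)$ with $\Phi_{\mathcal G_j}(v)\le\Phi_{\mathcal G_j}(w)$ for all $j$.*

*Proof* Write $\Phi_j=\Phi_{\mathcal G_j}$. For $q>0$, let
$$\Psi(v)=\sum_{j=1}^d e^{q(\Phi_j(v)-\Phi_j(w))}.$$
Let $\mathcal C$ be the compact set of states on the atoms of $w$ with $\Psi\le d$. Since $w\in\mathcal C$, it is a convex combination of extreme points of $\operatorname{conv}\mathcal C$, and these lie in $\mathcal C$. Suppose that such a point $v$ has excess $r>d/(1-\gamma)$.

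Let $V_i$ consist of the zero-sum vectors on the support of $v_i$. Then $V=\bigoplus_iV_i$ has dimension $r$. For $u\in V$, let
$$x_{iE}(u)=\frac{\theta\sum_hu_i(h)a_E(h)}{1+\theta y_i(E)},$$
with $y_i$ evaluated at $v$. Define
$$A(u)=\sum_{j}\sum_{E\in\mathcal G_j}c_{jE}\Bigl(\sum_ix_{iE}\Bigr)^2,\qquad B(u)=\sum_{j}\sum_{E\in\mathcal G_j}c_{jE}\sum_ix_{iE}^2,$$
where $c_{jE}=q\,e^{q(\Phi_j(v)-\Phi_j(w))}e^{\gamma\psi_E(v)}>0$.

If $B(u)=0$ for some $u\ne0$, then $\Psi$ is constant along $u$, contradicting extremality. So $B$ defines an inner product. The spaces $V_i$ are orthogonal in it, and $A=B$ on each $V_i$. Hence the positive semidefinite form $A$ has trace $r$ in this inner product.

The subspace of $V$ on which all $\Phi_j$ have zero derivative has dimension at least $r-d>\gamma r$. The restriction of $A$ to it has trace at most $r$. It therefore contains a vector $u$ with $\gamma A(u)<B(u)$. Along $u$,
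$$\Psi'=0,\qquad\Psi''=\gamma^2A(u)-\gamma B(u)<0.$$
Thus $v\pm\eta u\in\mathcal C$ for small $\eta$, again a contradiction.

We obtain a decomposition into states of excess at most $d/(1-\gamma)$ with $\Phi_j(v)\le\Phi_j(w)+(\ln d)/q$. By Carathéodory's theorem, the number of parts can be bounded independently of $q$. Let $q\to\infty$ along a subsequence on which the parts and coefficients converge. The excess cannot increase in the limit. □

**Lemma 5** *Let $m\ge r\ge3$ be integers and $p<\beta'<1$. Suppose $(1-2/r)\,m\,D(\beta'\|p)\ge\ln(\tau/p)$. Every $(p,\tau)$-unpredictable stream then has an online $(\beta'+r/m)$-anonymous mechanism of width $m+r$.*

*Proof* Put $\gamma=1-2/r$ and $1+\theta=\frac{\beta'(1-p)}{p(1-\beta')}$, so that
$$D(\beta'\|p)=\beta'\ln(1+\theta)-\ln(1+\theta p).$$
Let $\mathcal G_b$ consist of all query events of block $b$. In each round of block $b$, implement line 3 by applying Lemma 4 to $\mathcal G_b,\mathcal G_{b+1}$. The excess is at most $r$.

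Fix $E\in\mathcal G_b$. Up to time $t_0=\max(0,(b-2)\tau)$, unpredictability gives $y_i\le p$ for every family and every event of $\mathcal G_b$.

Consider time $t_0$, and write $\bar y$ for the average of the $y_i$. For each event, concavity of the logarithm and then convexity of the power $\gamma m\ge1$ give
$$e^{\gamma\psi}-1\le(1+\theta\bar y)^{\gamma m}-1\le\frac{\bar y}p\bigl((1+\theta p)^{\gamma m}-1\bigr).$$
The values $\bar y$ sum to $\tau$ over the block. Hence $1+\Phi_{\mathcal G_b}\le(\tau/p)(1+\theta p)^{\gamma m}$.

This potential does not increase between times $t_0$ and $b\tau$. Throughout that period, (1) yields
$$\bar y(E)\ln(1+\theta)\le\ln(1+\theta p)+\frac{\ln(\tau/p)}{\gamma m}\le\beta'\ln(1+\theta).$$
At time $b\tau$, all but at most $r$ families have a single atom, so their values $y_i(E)$ are final. At all later times, $\bar y(E)\le\beta'+r/m$. □

### 4.5 Achieving the optimal order uniformly

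Lemma 5 pays for $\ln(\tau/p)$, which is wasteful when $p$ is small. To avoid this we protect many small groups of events, at the price of an excess proportional to $m$. The excess must then be cleared at the end of each block.

**Lemma 6** *Let $1/20\le\theta\le2\tau$ and $\kappa=1.03\min(1+\theta,3)$. Let $\mathcal E$ be the query events of $2\tau$ rounds. Every state $w$ decomposes into states $v$ of excess zero such that*
$$\psi_E(v)\le\kappa\,\psi_E(w)+CL\qquad(E\in\mathcal E),$$
*where $C$ is an absolute constant.*

*Proof* Every atom satisfies $\sum_{E\in\mathcal E}a_E(h)=2\tau$. Let $N$ be the least power of two with $N\ge32\tau^2$.

*Step 1: rounding to multiples of $1/N$.* By concavity, $\psi_E(v)\le\psi_E(w)+\langle b_E,v-w\rangle$, where $b_E(i,h)=\theta a_E(h)/(1+\theta y_i(E))$ is evaluated at $w$. Each atom has $\sum_Eb_E(i,h)\le4\tau^2$.

Suppose the current weights are multiples of $2^{-j}$, with $2^j>N$. In each family, pair the atoms whose weights are odd multiples. Give each pair the difference of its two coefficient columns, which has $\ell_1$-norm at most $8\tau^2$. The Beck–Fiala theorem supplies signs of discrepancy at most $16\tau^2$. Move weight $2^{-j}$ within every pair, either according to these signs or according to their negatives. The two resulting states average to the current one, and their weights are multiples of $2^{1-j}$.

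Repeating down to multiples of $1/N$ changes each $\langle b_E,\cdot\rangle$ by at most $16\tau^2/N\le1/2$. Hence all dyadic states on the atoms of $w$ that are close enough to $w$ lie in the convex hull of the $1/N$-grid states $v$ with $\langle b_E,v-w\rangle\le1$ for all $E$. This hull is closed, so it contains $w$. At an additive cost of 1 in each $\psi_E$, we may assume that $w$ is on the grid.

*Step 2: random shifts.* Give each family $N$ cyclically ordered slots, of which the atom $(i,h)$ occupies $Nw_i(h)$. Choose independent uniform shifts $\xi_i\in\mathbb Z_N$. For $c\in\mathbb Z_N$, let $w^c$ put all the weight of family $i$ on the atom in slot $c+\xi_i$. For any shifts, these $N$ states have excess zero and average to $w$. For fixed $c$, the selected atoms are independent with laws $w_i$.

An integer $j_0$ and a number $x_*$ are chosen below. For each $E$, let $\mathcal A_*$ be the class of atoms with $a_E>2^{-j_0}$. For $j\ge j_0$, let $\mathcal A_j$ be the class with $2^{-j-1}<a_E\le2^{-j}$, and put
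$$\Lambda_j=\sum_{(i,h)\in\mathcal A_j}w_i(h)a_E(h).$$
Define $\psi_E^*$ as $\psi_E$ with the coefficients outside $\mathcal A_*$ replaced by zero. Every atom has weight at least $1/N$, so with (1) we get
$$|\mathcal A_j|\le2N2^j\Lambda_j,\qquad|\mathcal A_*|\le21N2^{j_0}\psi_E(w).\tag{2}$$

For each $E$, each $c$ and each nonempty class, define a bad event.

- For $\mathcal A_j$, it occurs if the values $a_E$ of the atoms of $\mathcal A_j$ selected by $w^c$ sum to more than $1.02\Lambda_j+2^{-j/2}$. Scale the sum by $2^j$ and use the exponential moment with parameter $0.01$. The probability is at most $x_j\exp(-10^{-4}2^j\Lambda_j)$, where $x_j=\exp(-2^{j/2}/100)$.
- For $\mathcal A_*$, it occurs if $\psi_E^*(w^c)>\psi_E^*(w)+0.01\psi_E(w)+\ln(1/x_*)$. Independence gives $\mathbb E\,e^{\psi_E^*(w^c)}=e^{\psi_E^*(w)}$. The probability is therefore at most $x_*\exp(-0.01\psi_E(w))$.

Assign these events the weights $x_j$ and $x_*$. A family has at most $N$ atoms. Each atom lies in at most $4\tau2^j$ classes $\mathcal A_j$ and at most $2\tau2^{j_0}$ classes $\mathcal A_*$. So the bad events depending on one shift have total weight at most
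$$\sigma=4\tau N^2\Bigl(2^{j_0}x_*+\sum_{j\ge j_0}2^jx_j\Bigr).$$
Take $j_0=\lceil c_1L\rceil$ and then $x_*=e^{-c_2L}$, with sufficiently large absolute constants $c_1,c_2$. Then
$$\sigma\le\frac{10^{-5}}{N2^{j_0}},\qquad\theta\sum_{j\ge j_0}2^{-j/2}\le1.$$
For an event with class $\mathcal A$, the product in the local lemma is at least $e^{-2\sigma|\mathcal A|}$. By (2), the hypothesis of that lemma holds. Fix shifts that avoid all bad events. Using $\ln(1+\theta a)\le\theta a$ outside $\mathcal A_*$, we obtain
$$\psi_E(w^c)\le\psi_E^*(w)+1.02\,\theta\sum_j\Lambda_j+0.01\psi_E(w)+c_2L+1.$$

Finally, write $\theta y_i(E)=u+u'$, where $u$ is the contribution of $\mathcal A_*$. Then $u'\le\theta2^{-j_0}\le1$ and $u+u'\le\theta$. The inequalities $u'\le2\ln(1+u')$ and $x\le(1+x)\ln(1+x)$ give
$$\ln(1+u)+u'\le\min(3,1+\theta)\ln(1+u+u').$$
Summing over $i$ bounds $\psi_E^*(w)+\theta\sum_j\Lambda_j$ by $\min(3,1+\theta)\psi_E(w)$, which completes the proof. □

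**Lemma 7** *For $0<2p\le\beta<1$ and $R=\beta/p$, we have $K(p,\beta,\tau)=O(\beta^{-1}(1+\ln\tau/\ln R))$ with an absolute constant.*

*Proof* Take $\gamma=1/2$ and $\theta=\min(R/40,2\tau)$.

Suppose that all events of a block currently have $\psi_E\le A$, where $A\ge1$. Their values $\psi_E$ sum to at most $\theta m\tau$. Fill groups greedily, closing a group once its sum reaches $\theta\tau$. This gives at most $m$ groups, each with sum at most $\theta\tau+A$; events with $\psi_E=0$ may join any group.

By convexity, $e^{\psi_E/2}-1\le(\psi_E/A)e^{A/2}$. So each group has potential at most $(\theta\tau+1)e^{A/2}$. While these potentials do not increase,
$$\psi_E\le A+2\ln(\theta\tau+2)\le A+4L.\tag{3}$$

At the start of block $b$, form such groups afresh for blocks $b$ and $b+1$. In every round of block $b$, apply Lemma 4 to these at most $2m$ groups. The excess is at most $4m$, so the width is at most $5m$. In the last round of the block, further decompose each part by Lemma 6, applied to the events of both blocks.

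An event of block $b$ has $\psi_E\le\theta mp$ up to time $\max(0,(b-2)\tau)$. It then undergoes (3) and Lemma 6 at most twice each. At time $b\tau$ the excess is zero, so $\psi_E$ never changes again. Thus always $\psi_E\le\kappa^2\theta mp+C'L$, with $C'$ absolute. By (1), its posterior is at most
$$\kappa^2(1+\theta)p+\frac{C'L}{m\ln(1+\theta)}.$$

The first term is at most $3\beta/4$. For $2\le R\le80$, this follows by checking the convex bound $1.07(1+R/40)^3\le3R/4$ at the endpoints. For $R>80$, it follows from $9.6(1+R/40)\le3R/4$.

Taking $m=\lceil4C'L/(\beta\ln(1+\theta))\rceil$ makes the second term at most $\beta/4$. Since $\ln(1+\theta)=\Omega(\min(\ln R,L))$, the width is as claimed. □

### 4.6 The optimal width

The necessary conditions and the mechanisms now meet.

**Theorem 1** *(i) For fixed $0<p<\beta<1$, as $\tau\to\infty$,*
$$\frac{\ln\tau}{D(\beta\|p)}-O(\ln\ln\tau)\le K(p,\beta,\tau)\le\frac{\ln\tau}{D(\beta\|p)}+O(\sqrt{\ln\tau}).$$

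*(ii) For all $\tau\ge1$ and $0<2p\le\beta\le1/4$, with absolute constants,*
$$K(p,\beta,\tau)=\Theta\left(\frac1\beta\Bigl(1+\frac{\ln\tau}{\ln(\beta/p)}\Bigr)\right).$$

*Both lower bounds also hold for offline mechanisms.*

*Proof* (i) Write $D=D(\beta\|p)$. Apply Lemma 5 with $r=\lceil\sqrt{\ln\tau}\rceil$, $\beta'=\beta-2D/\sqrt{\ln\tau}$, and the least admissible $m$. Then $\ln\tau/D\le m\le\ln\tau/D+O(\sqrt{\ln\tau})$, and $\beta'+r/m\le\beta$.

Conversely, suppose a width $k=O(\ln\tau)$ suffices. Lemma 1 with $j=\lfloor\beta k\rfloor+1$ forces
$$\ln\tau\le kD(j/k\|p)+O(\ln 2k)=kD+O(\ln\ln\tau).$$

(ii) Lemma 7 gives the upper bound. The width is at least $1/\beta$, because $S_1$ carries the whole posterior of $X_1$. Put $x=\ln\tau/\ln(25R)$ with $R=\beta/p$. If $x\ge1$, Lemma 2 shows that the width exceeds $G\lfloor x\rfloor\ge x/(16\beta)$. Finally, $\ln(25R)\le6\ln R$. □

**Corollary 1** *Let $\tau\ge16$ and $k\ge C\ln\tau$, for a sufficiently large absolute constant $C$. The best $\beta$ achievable with width $k$ on all $(1/k,\tau)$-unpredictable streams is $\Theta\bigl(\frac{\ln\tau}{k\ln\ln\tau}\bigr)$.*

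*Proof* Write $\beta=R/k$, where necessarily $R\ge1$. For $2\le R\le k/4$, Theorem 1(ii) gives $K=\Theta(\frac kR(1+\ln\tau/\ln R))$. This crosses $k$ at $R=\Theta(\ln\tau/\ln\ln\tau)$. □

## 5 Mechanisms for Markov streams

### 5.1 Keeping every posterior close to its prior

Lemma 1 with $p=1/2$ and $j=\lceil k/2+\sqrt k\rceil$ gives a stream with $O(k^2)$ interests and $O(k^3\ln k)$ rounds on which width $k$ always lets some posterior exceed its prior by $k^{-1/2}$. Markov streams allow an error of nearly $1/k$. That order is unavoidable even for one query drawn uniformly from $2k$ interests.

The reason is that all marginals of a chain can be controlled by test functions with little overlap.

**Lemma 8** *Fix the transition kernels of a finite Markov chain $Z_0,\ldots,Z_M$ with at most $n$ initial states, and an integer $H\ge1$. There is a collection $\mathcal F$ of nonnegative functions of $Z_0$, with $\sum_{f\in\mathcal F}f\le H$ pointwise, having the following property. If two initial laws give every $f\in\mathcal F$ expectations within $\eta$, then they give every event $\{Z_s=z\}$ probabilities within $2H\eta+n2^{-H}$.*

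*Proof* Call a pair $(s,z)$ a point. We build sets of points $\emptyset=U_0\subseteq\cdots\subseteq U_H$. Start $U_i$ as $U_{i-1}$ and examine the other points in time order. For such a point $u$, let $f_{i,u}(x)$ be the probability, starting from $x$, of reaching $u$ with no earlier visit to $U_i$. If $\sum_xf_{i,u}(x)\ge n2^{-i}$, add $u$ to $U_i$ and add $f_{i,u}$ to $\mathcal F$. The functions added at level $i$ are probabilities of disjoint events, so they sum to at most 1.

Fix a point $v$. Let $e_i(x)$ be the probability, starting from $x$, of reaching $v$ with no visit to $U_i$ up to and including that time. By construction, $\sum_xe_i(x)\le n2^{-i}$. Splitting at the first visit to $U_i$ and using the Markov property gives
$$e_{i-1}-e_i=\sum_{u\in U_i\setminus U_{i-1}}g_{i,u}\,f_{i,u},$$
where $g_{i,u}$ is the probability of going from $u$ to $v$ while avoiding $U_{i-1}$. Summing over $x$ yields $n2^{-i}\sum_ug_{i,u}\le n2^{1-i}$, so $\sum_ug_{i,u}\le2$.

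Thus $e_0$, the probability of reaching $v$, is a nonnegative combination of functions in $\mathcal F$ with total coefficient at most $2H$, plus a remainder $e_H\in[0,n2^{-H}]$. □

**Theorem 2** *Let $X_1,\ldots,X_T$ be a known Markov chain on $n$ interests, possibly time-inhomogeneous, with $n,T\ge2$. For $0<\delta<1$ there is an online mechanism of width $O(\delta^{-1}\log^2T\log^2n)$ such that*
$$\bigl|\Pr(X_s=z\mid S_1,\ldots,S_t)-\Pr(X_s=z)\bigr|\le\delta$$
*for all $s,t\le T$, all $z$, and all transcripts of positive probability.*

*Proof* Pad the chain so that $T=2^\ell$, and add a constant $X_0$. Put $H=\lceil2\log_2n\rceil$ and $\eta=\delta/(3(\ell+1)(2H+1))$. If $\eta<1/n$, reporting all of $I$ meets the width bound. So assume $\eta\ge1/n\ge n2^{-H}$.

We maintain a posterior law $Q_t$ of the whole path, starting from the prior $Q_0$. In round $t$, let $\tilde\mu$ be the law of $X_t$ under $Q_{t-1}$. Given a decomposition $\tilde\mu=\sum_\alpha c_\alpha\mu^\alpha$, choose $\mu=\mu^\alpha$ with probability $c_\alpha\mu^\alpha(X_t)/\tilde\mu(X_t)$, and report its support. As in Lemma 3, the posterior given the choices is
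$$Q_t=\sum_x\mu(x)\,Q_{t-1}(\,\cdot\mid X_t=x).\tag{4}$$
Each step reweights by a function of $X_t$ alone, so every $Q_t$ is a Markov law.

Consider a dyadic interval $(a,b]\subseteq(0,T]$, meaning that $b-a$ is a power of two dividing $a$. For $a\le t\le b$, the law $Q_t$ is $Q_a$ reweighted by a function of $X_{a+1},\ldots,X_t$. Hence the forward chain from $X_b$ and the backward chain from $X_a$ have the same kernels under $Q_t$ as under $Q_a$.

At time $a$, apply Lemma 8 to these two chains. During $(a,b]$, require the $Q_t$-expectation of each resulting test function to stay within $\eta$ of its $Q_a$-expectation.

Round $t$ lies in $\ell+1$ dyadic intervals. By (4), their requirements define a polytope of distributions $\mu$ on the support of $\tilde\mu$. It contains $\tilde\mu$, which corresponds to $Q_t=Q_{t-1}$. Decompose $\tilde\mu$ into vertices of this polytope.

In each collection of test functions, the absolute changes of expectation sum to at most $2H$. So at most $2H/\eta$ of its requirements are tight. The support size of a vertex is at most one plus the number of tight requirements. The width is therefore at most $1+4(\ell+1)H/\eta$, as claimed.

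Finally, fix $s$ and $t$. Partition $(0,\min(s,t)]$ into dyadic intervals, and do the same for $(s,t]$ if $s<t$. At most $3(\ell+1)$ intervals are needed, and each has $b\le s$ or $a\ge s$. By Lemma 8, the probability of $\{X_s=z\}$ changes by at most $(2H+1)\eta$ across each of them. Summing, and averaging over the choices given the reports, proves the bound. □

### 5.2 An attack on reversible chains

The stream of Lemma 1 remembers its seed after querying the common interest $0$, which a Markov chain cannot do. One might therefore hope that for Markov chains a width depending only on $p$ and $\beta$ suffices. It does not.

**Theorem 3** *Fix $p,\beta\in(0,1)$. For every sufficiently large $k$, there is a stationary reversible Markov chain on $O(k)$ interests that is $(p,\tau)$-unpredictable with $\ln\tau=O(k\ln k)$ and has the following property. A single randomized attack reads $S_1,\ldots,S_\tau$ and names a round $t$ such that $\Pr(X_t=0)>\beta$, for every online or offline mechanism of width $k$.*

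*Consequently, $\beta$-anonymity on all $(p,\tau)$-unpredictable stationary reversible chains requires width $\Omega(\ln\tau/\ln\ln\tau)$.*

*Proof* Put
$$\alpha=\frac{1-\beta}{8k},\quad N=\lceil\alpha^{-1}\ln(2/p)\rceil,\quad M=N^3,\quad\rho=M^4,\quad\tau=\rho^N.$$

*The chain.* Keep $N$ bits, initially independent Bernoulli$(\alpha)$. In each round draw an independent level $\Gamma\in\{0,\ldots,N\}$ with $\Pr(\Gamma\ge i)=1/(M\rho^{i-1})$ for $i\in[N]$. Redraw bits $1,\ldots,\Gamma$ from the same distribution. Let $X_t$ be the largest index of a bit equal to 1, or $0$ if there is none. Let $\pi$ be its law.

If $\Gamma<X_{t-1}$, the query is unchanged. Otherwise it is drawn from $\pi$ conditioned on $\{0,\ldots,\Gamma\}$. So $X$ is a stationary Markov chain whose kernel is a mixture of $\pi$-reversible kernels.

We have $\pi(0)=(1-\alpha)^N\le p/2$ and $\pi(i)\le\alpha\le p/2$ for $i\ge1$. Level $N$ occurs within any $\tau$ given rounds except with probability at most $e^{-\rho/M}\le p/2$. Hence the chain is $(p,\tau)$-unpredictable.

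*Regular outcomes.* Divide $[\tau]$ into consecutive *$i$-windows* of length $\rho^i$. For $i\ge1$, each has $\rho$ children, which are $(i-1)$-windows. Call an outcome regular if, for every $i\ge1$ and every $i$-window:

- (a) bit $i$ is redrawn at most $2\rho/M$ times in the window;
- (b) bit $i$ equals 1 in at most a $2\alpha$ fraction of its rounds.

For one window, (a) fails with probability at most $e^{-\rho/(3M)}$ by the Chernoff bound. Except with probability $\tau e^{-M}$, the redraws cut the window into runs of length at most $M^2\rho^{i-1}$. Given such redraw times, the values on the runs are independent. Hoeffding's inequality then bounds the failure probability of (b) by $e^{-2\alpha^2\rho/M^2}\le e^{-M}$. There are at most $\tau$ windows, so the outcome is regular with probability at least $1-3\tau^2e^{-M}=1-o(1)$.

*The attack.* Start with $W_N=[\tau]$. For $i=N,\ldots,1$, flag a child of $W_i$ if interest $i$ is reported in all its rounds. Choose $W_{i-1}$ uniformly from the larger of the two classes, flagged and unflagged, breaking ties arbitrarily. Output the single round $t$ of $W_0$. Whenever the flagged class is used at step $i$, we have $i\in S_t$. So it is used at most $k$ times.

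Fix a regular outcome and a transcript. Say that step $i$ fails if bit $i$ equals 1 somewhere in $W_{i-1}$. If no step fails, then $X_t=0$.

Condition on the choices before step $i$, and suppose that none failed. All bits above $i$ are then zero on $W_i$. The class used has at least $\rho/2$ members, so by (a) the chosen child contains a redraw of bit $i$ with probability at most $4/M$. On any other child, bit $i$ is constant. If its value is 1, the true query is $i$ throughout, and the child is flagged. By (b), there are at most $2\alpha\rho$ such children.

Step $i$ therefore fails with probability at most $4/M$, plus $4\alpha$ if it uses the flagged class. The overall failure probability is at most
$$4N/M+4\alpha k+o(1)=\frac{1-\beta}2+o(1)<1-\beta.$$
The named round depends only on the transcript and independent coins. Hence some transcript gives some query event a posterior above $\beta$.

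The last assertion follows because a $(p,\tau)$-unpredictable stream remains unpredictable for every larger $\tau$. □

## 6 Related work

Wang et al. [19] introduced DP*k*A and solved its single-query optimization. Attacks that exploit dependence between queries are studied in [8, 9]. Pingley et al. [18] generate dummies for continuous queries, and Bindschaedler and Shokri [7] synthesize plausible traces. We know of no earlier determination of the number of dummies needed for a posterior bound that holds for every transcript of a general unending stream.

The closest privacy notion is that of MaskIt [12], which bounds the increase from prior to posterior for sensitive states of a Markov chain. Theorem 2 achieves a guarantee of this type for all states. MaskIt suppresses outputs and FakeMask [22] replaces them, whereas our client submits every true query on time. Differentially private methods for correlated trajectories [6, 20] also perturb the reported state. Intermittent private information retrieval [21] hides true requests in sets in order to protect designated private requests under Markov correlation. Avoidance couplings [2] keep random walkers from colliding, and are related in spirit to Algorithm 1.

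Several of our tools have established origins.

- Line 4 of Algorithm 1 is the splitting lemma of Aumann and Maschler [3].
- Lemma 4 is related to concave pessimistic estimators [14] and, most closely, to Bansal's sub-isotropic rounding [4], where spare dimensions also buy approximate independence. There, concentration holds with high probability. Lemma 4 preserves potentials in every outcome, which allows it to be repeated indefinitely.
- Step 1 of Lemma 6 is the bit-by-bit rounding of [16]. Step 2 follows Harvey [13] in stratifying coefficients for the local lemma.
- Bounds of order $\log/\log\log$ are familiar from offline rounding of sparse packing problems [15]. Online rounding with exact marginals is studied for level sets in [17]. Our rounding must preserve the law of an entire correlated stream.
- Dyadic accounting, as in Theorem 2, is standard in continual observation [11]. Choosing a time to predict through random nested intervals, as in Theorem 3, appears in Drucker's work [10].

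## 7 Conclusion

When the law of a query stream is known and $(p,\tau)$-unpredictable, a fixed number of dummies keeps the posterior of every query value at most $\beta>p$ forever. For fixed $p<\beta<1$, the worst-case optimal width is asymptotic to $\ln\tau/D(\beta\|p)$, and advance knowledge of the queries does not improve the leading constant. We also determined the order of the width throughout $2p\le\beta\le1/4$.

Markov structure improves the additive error on finite streams to nearly $1/k$, but it does not remove the dependence on the prediction horizon. For fixed $p<\beta<1$, the optimal width for Markov streams remains open between $\ln\tau/\ln\ln\tau$ and $\ln\tau$. Efficient computation of the decompositions is also left open.
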